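# Which Reference Signals Can Be Adaptively Tracked with Binary-Valued Output Observations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown stable, minimum-phase linear system can be made to track any bounded reference signal through a noisy binary sensor. This paper determines all deterministic reference signals for which the average squared tracking error can be driven to zero almost surely. The thresholds are assumed bounded, and the noise has a known, positive, Lipschitz density obeying a tail condition that covers the Gaussian case. We obtain a necessary and sufficient condition that involves the reference alone. When it holds, one adaptive controller succeeds for every such plant, whatever its order. When it does not, every controller fails for almost every value of the plant gain, even if the gain is the only unknown. In particular, a ramp cannot be tracked. The critical growth rate is $(n/\log\log n)^{1/4}$ for a rising set point, and $(n/\log\log n)^{3/8}$ for the amplitude of a sinusoid of almost any frequency. The same criterion determines the attainable regret beyond these limits.

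## I. Introduction

A binary sensor reports only whether a noisy output lies above a threshold. Such sensors are cheap and widespread, and system identification from their readings has been studied intensively since the work of Wang, Zhang and Yin [1]. The theory now includes consistency without persistent excitation [2] and asymptotically efficient recursive algorithms [3], [4].

Adaptive control with these sensors has developed more slowly. Guo, Zhang and Zhao [5] treated first-order systems, and Zhao, Guo and Zhang [6] treated finite-impulse-response systems with periodic targets. Non-periodic targets under multi-threshold quantization were considered in [7], and regulation from binary observations of the regulation error in [8]. The closest work to ours is that of Zhang and Guo [9]. Their theorem covers general stable, minimum-phase systems and arbitrary bounded references, with a regret exponent that can be brought arbitrarily close to $1/2$.

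All tracking results for bounded thresholds that we know of assume a bounded reference. We ask whether this restriction belongs to the methods or to the sensor: *exactly which reference signals can be tracked?* As a reference grows, the plant gain must be known more precisely, while the readings become nearly constant and reveal almost nothing. The controller can return the output to the threshold to learn, but each return becomes more expensive. The question thus concerns a limit of all feedback laws, in the spirit of Guo's critical exponent for adaptive stabilization [10].

For bounded thresholds and noise satisfying Assumptions 3 and 4 below, we answer this question for every deterministic reference. No monotonicity, stationarity or excitation is required of it. The criterion depends neither on the plant nor on the particular noise density. Consequently, a reference that can be tracked by a static plant with unknown gain can be tracked by all stable, minimum-phase plants with a single controller.

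There are two main difficulties. The lower bound must handle controllers that decide from the data when to learn. The upper bound must learn at isolated instants that may follow very large outputs, so that a nominal input misses the informative range of the sensor altogether. It must do so without losing even an iterated logarithm.

Several tools come from earlier work. The iterated-logarithm obstruction goes back to Farrell [11], and we use a change of measure on disjoint events similar to that of Chen and Li [12]. We steer the output to the sensor by a weighted median, as in probabilistic bisection [13] and contextual search [14], with exponential weights as in [15]. Our estimator cancels a nuisance term to first order, following Neyman [16]. The contributions here are the criterion, its proof in both directions, and the resulting critical rates.

Section II gives the model, and Section III the criterion, the controller and the theorems. Proofs follow in Section IV, examples in Section V, and conclusions in Section VI. Three auxiliary lemmas are proved in the Appendix.

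*Notations.* For a power series $H(z)=\sum_{i\ge1}H_iz^{i-1}$ and a sequence $v=(v_k)_{k\ge1}$, put $\|H\|=\sum_i i|H_i|$ and $(Hv)_k=\sum_{i=1}^kH_iv_{k-i+1}$. This norm is submultiplicative, and

$$|(Hv)_k|\le\|H\|\max_{l\le k}\frac{|v_l|}{k-l+1},\qquad \sum_{k\le n}(Hv)_k^2\le\|H\|^2\sum_{k\le n}v_k^2. \tag{1}$$

We write $I(\cdot)$ for the indicator, $\asymp$ for equality up to constant factors, and $\ell_n=\log\log(n+16)$.

## II. Problem formulation

We study the system of [9], started at rest:

$$A(z)y_{n+1}=B(z)u_n,\qquad s_{n+1}=I(y_{n+1}+w_{n+1}>c_n),\qquad n\ge0. \tag{2}$$

Here $A$ and $B$ are unknown polynomials of unknown degrees in the backward shift $z$, with $A(0)=1$. The controller observes $s_n$ but not $y_n$. With $G=B/A$, we have $y_k=\sum_{i=1}^kG_iu_{k-i}$. For a reference $\{y_k^*\}$, the regret and the average tracking error are

$$R_n=\sum_{k=1}^n(y_k-y_k^*)^2,\qquad J_n=R_n/n .$$

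**Assumption 1.** Neither $A(z)$ nor $B(z)$ vanishes in $|z|\le1$.

**Assumption 2.** For a filtration $\{\mathcal F_k\}$, the variables $y_{k+1}^*$ and $c_k$ are $\mathcal F_k$-measurable and available at time $k$, and $|c_k|\le C$ for a known constant $C$. Any randomization used by the controller is independent of $\mathcal F_\infty$.

**Assumption 3.** The noise $w_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, with known distribution function $F_k$ and density $f_k$. The densities have a common Lipschitz constant, and for every $m\ge1$,

$$\varphi_m:=\min\Big\{1,\ \inf_{k\ge1,\ |x|\le C+m}f_k(x)\Big\}>0 .$$

**Assumption 4.** There are constants $K_0$ and $\beta\in\mathbb R$ such that, for all $k$ and $x$,

$$f_k(x)\le K_0(1+|x|)^{-4-\beta},\qquad \frac{f_k(x)}{F_k(x)(1-F_k(x))}\le K_0(1+|x|)^{\beta}.$$

**Remark 1.** Assumptions 3 and 4 hold for i.i.d. Gaussian noise ($\beta=1$), logistic or Laplace noise ($\beta=0$), and Student noise with at least two degrees of freedom ($\beta=-1$). Assumption 4 is used only for necessity. Section V shows that it cannot be omitted there.

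Put $\Phi_k(y)=1-F_k(c_{k-1}-y)$, the conditional probability of $s_k=1$ when $y_k=y$. The derivatives $\Phi_k'$ are uniformly bounded, since the densities are uniformly Lipschitz.

Our main objective is $J_n\to0$ a.s. More generally, we consider $R_n=o(b_n)$ for a fixed deterministic sequence satisfying

$$b_1=1,\qquad b_n/n\ \text{is nondecreasing},\qquad \sup_n b_{2n}/b_n<\infty. \tag{3}$$

The main objective corresponds to $b_n=n$. Note that (3) implies $b_{2n}\ge2b_n$ and $b_n=n^{O(1)}$.

## III. Main results

### A. A necessary condition

For a deterministic sequence $\rho_k\ge1$, define

$$E_n=\sum_{k\le n}\rho_k,\qquad n_i=\inf\{n:E_n\ge2^ib_n\},\quad i\ge0 .$$

**Definition 1.** The sequence $\{\rho_k\}$ is *admissible* for $\{b_n\}$ if there are numbers $x_k\in[0,1]$ such that, with $N_n=1+\sum_{k<n}x_k$,

$$\sum_{k\le n}\rho_kx_k=O(b_n), \tag{C1}$$

$$\sum_{k\le n}\rho_k/N_k=o(b_n), \tag{C2}$$

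$$\sum_{i:\,n_i<\infty}\exp\big(-\delta\,2^{-i}N_{n_i}\big)<\infty\quad\text{for every }\delta>0. \tag{C3}$$

To interpret this, take $\rho_k=1+(y_k^*)^2$ and regard $x_k$ as the frequency of visits to the threshold. Then (C1) limits the cost of the visits, and (C2) limits the cost of using an estimate with variance $1/N_k$. Condition (C3) controls the exceptional deviations of that estimate.

**Theorem 1.** *Let Assumptions 3 and 4 hold. Let $\{y_k^*\}$ be deterministic, and suppose that $\rho_k=1+(y_k^*)^2$ is not admissible. Fix any power series $G$. Consider any controller in which $u_n$ and $c_n\in[-C,C]$ are measurable functions of $s_1,\dots,s_n$ and of a random seed independent of the noise. Then, for Lebesgue-almost every $g>0$, the closed loop with plant $gG$ satisfies*

$$\limsup_{n\to\infty}R_n/b_n>0\quad a.s.$$

Here $G$ need not be stable or rational. The controller may know $G$ and the entire reference, and may choose the thresholds within their bound.

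### B. Adaptive tracking control

*1) Main ideas.* The controller works in stages and applies the inverse of its latest model to the reference. At scheduled *probe times*, it adds a pulse intended to bring the output to zero, where the sensor is informative. The pulse is a weighted median of the pulses proposed by finitely many candidate models. If it misses, a fixed fraction of the candidate weight predicts the reading badly, so misses are rare.

Shortly before each probe, a unit dither is applied at a random lag, or is omitted. Comparing these outcomes estimates the impulse response, and the remaining steering error cancels to first order.

*2) Adaptive controller.* Fix an admissible sequence $\{\rho_k\}$, and put

$$\tilde\rho_k=\max_{l\le k}\frac{\rho_l}{(k-l+1)^2}.$$

The design uses three lemmas, proved in the Appendix.

**Lemma 1.** *There is a set $S$ of positive integers such that $x_k=I(k\in S)$ satisfies (C1)–(C3), $\inf_nN_n/\sqrt n>0$, and*

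$$\rho_t\le t^{-1/4}b_t,\qquad \tilde\rho_t\le t^{1/4}b_t,\qquad t\in S. \tag{4}$$

Let $T_j$ be the $2^j$-th element of $S$. Then $N_{T_j}=2^j$ and $T_j=O(4^j)$. *Stage $j$* is the interval $\mathcal I_j=(T_{j-1},T_j]$, $j\ge1$. Put

$$W_j(n)=2^{-j}\sum_{k\in\mathcal I_j,\ k\le n}\tilde\rho_k .$$

**Lemma 2.** *There is a nondecreasing sequence $\Lambda_j\to\infty$, with $1\le\Lambda_j\le j$, having the following property. If $\zeta_j\ge0$ and $\mathbb E[\exp\zeta_j\mid\zeta_1,\dots,\zeta_{j-1}]\le2$ for all $j$, then*

$$\sum_j\Lambda_j(1+\zeta_j)W_j(n)=o(b_n)\quad a.s.$$

Let $\mathcal G_m$ consist of the series $H=B/A$ for which $A(0)=1$, $B(0)\ne0$, $\deg A\le m$, $\deg B<m$, and

$$\|A\|,\ \|A^{-1}\|,\ \|H\|,\ \|H^{-1}\|\le m .$$

These classes increase with $m$, and they eventually contain any plant satisfying Assumption 1. Each $H\in\mathcal G_m$ has $|H_1|\ge1/m$.

**Lemma 3.** *For $H,H'\in\mathcal G_m$, we have $\|H-H'\|\le3m^6\max_{i\le2m}|H_i-H_i'|$. In particular, $\mathcal G_m$ contains an $\varepsilon$-net with at most $(1+6m^7/\varepsilon)^{2m}$ elements.*

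Define

$$m_j=\max\{m\ge1:m^{19}\varphi_m^{-2}\le\Lambda_j\},\qquad M_j=\lfloor2^{j-4}/m_j^2\rfloor . \tag{5}$$

Choose $j_0$ so that both are positive integers for all $j\ge j_0$. Let $\mathcal N_j\subset\mathcal G_{m_j}$ be a $2^{-j^2}$-net from Lemma 3. Since $m_j\le j$, we have $\log|\mathcal N_j|=O(j^3)$.

Among the $2^{j-1}$ elements of $S\cap\mathcal I_j$, form $2M_j$ consecutive groups of size $4m_j^2$. From the second half of each group, select an element with the smallest $\rho_t$. The selected times form the probe set $\mathcal P_j$. Each probe in $\mathcal P_j$ comes more than $2m_j^2$ steps after the preceding probe, and after $T_{j-1}$.

Up to time $T_{j_0-1}$, apply $u_{k-1}=\bar u_k=y_k^*$. Start with the model $\Gamma_{j_0-1}=1$.

---

**Algorithm 1** (stage $j\ge j_0$, with $m=m_j$ and $M=M_j$).

1. *Initial weights.* Let $\mathcal B_j=\{H\in\mathcal N_j:\|H-\Gamma_{j-1}\|\le2^{-j/3}\}$. Give weight $1$ to each member of $\mathcal B_j$, and weight $2^{-j}/|\mathcal N_j|$ to every other member of $\mathcal N_j$.

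2. *Input.* For $k\in\mathcal I_j$, apply
$$u_{k-1}=\bar u_k+a_k+v_k,\qquad \bar u_k=(\Gamma_{j-1}^{-1}y^*)_k .$$
The pulses $a_k$ and dithers $v_k$ are zero except as specified below.

3. *Dither.* For each $t\in\mathcal P_j$, draw an independent mark $i_t$, uniform on $\{0,\dots,2m\}$, at time $t-2m$. If $i_t\ge1$, set $v_{t-i_t+1}=1$.

4. *Pulse.* Let $U^t$ be the sequence $\bar u$ plus the pulses and dithers of all probes before $t$. Each candidate $H$ proposes
$$a_t^H=-(HU^t)_t/H_1 .$$
Split $\mathcal N_j$ according to the sign of $H_1$, and take a part carrying at least half of the current weight. Let $a_t$ be the smallest weighted median of its proposals.

5. *Weight update.* Put $e_t^H=H_1(a_t-a_t^H)$. If $i_t=0$, multiply the weight of each $H$ by $\exp\{-(s_t-\Phi_t(e_t^H))^2\}$.

6. *Preliminary estimate.* Put $\tilde g_0=0$. For $1\le i\le2m$, let $\tilde g_i$ minimize, over $g\in[-m,m]$,
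$$\Big|\sum_{\text{first }M\text{ probes}}\big[(2m+1)I(i_t=i)s_t-\Phi_t(g)\big]\Big| .$$

7. *Corrected estimate.* Put
$$\psi_{t,i}=(2m+1)I(i_t=i)\frac{s_t-\Phi_t(\tilde g_i)}{\Phi_t'(\tilde g_i)},\qquad \hat g_i=\tilde g_i+\frac1M\sum_{\text{last }M\text{ probes}}(\psi_{t,i}-\psi_{t,0}).$$
Let $\Gamma_j$ minimize $\max_{1\le i\le2m}|H_i-\hat g_i|$ over $H\in\mathcal N_j$.

---

Ties are broken in a fixed order. The reference supplied to the algorithm is first clipped to $[-\sqrt{\rho_k},\sqrt{\rho_k}]$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $\{\rho_k\}$ be admissible. Suppose that, almost surely, $(y_k^*)^2\le\rho_k$ for all large $k$. Then, for every plant satisfying Assumption 1, Algorithm 1 achieves*

$$R_n=o(b_n)\quad a.s.$$

**Remark 2.** The controller needs the envelope $\{\rho_k\}$ in advance, but it needs the reference only one step ahead. It uses no bound on the plant's order, coefficients or stability margins, and it does not know the sign of $G_1$.

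Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Let Assumptions 3 and 4 hold, and let the reference and the bounded thresholds be deterministic. The following are equivalent.*

- *(a) One controller achieves $R_n=o(b_n)$ a.s. for every plant satisfying Assumption 1.*
- *(b) For the static plants $y_{n+1}=gu_n$, some controller achieves $R_n=o(b_n)$ with positive probability on a set of gains $g>0$ of positive measure.*
- *(c) The sequence $1+(y_k^*)^2$ is admissible.*

We call the reference *trackable* when these statements hold with $b_n=n$.

### C. Critical growth rates

**Theorem 3.** *Under the assumptions of Corollary 1, the following hold.*

*(a) The condition $\sum_{k\le n}(y_k^*)^2=O(n)$ is sufficient for trackability, and $\sum_{k\le n}(y_k^*)^2=o(n^2)$ is necessary.*

*(b) Let $y_k^*=k^\gamma\ell_k^{-\kappa}\xi_k$, with $\gamma>0$ and $\kappa\in\mathbb R$. In each case below, the reference is trackable if and only if $\gamma<\gamma^*$, or $\gamma=\gamma^*$ and $\kappa>\gamma^*$.*

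- *(i) If $|\xi_k|$ is bounded above and away from zero, then $\gamma^*=1/4$.*
- *(ii) If $|\xi_k|=|\sin(\pi q_k\theta)|^\nu$, where $\nu>0$ and $q_1<q_2<\cdots$ are positive integers, then for almost every $\theta$,*
$$\gamma^*=\frac{2\nu+1}{4\nu+4}.$$
- *(iii) If $\xi_k$ is periodic and takes both zero and nonzero values, then $\gamma^*=1/2$.*

*(c) Let $y_k^*=k^\gamma$ with $\gamma\ge1/4$, and let $\kappa\ge0$. Then $R_n=o(n^{2\gamma+1/2}\ell_n^\kappa)$ is achievable in the sense of Corollary 1 if and only if $\kappa>1/2$.*

## IV. Proof of main results

### A. Proof of Theorem 1

Suppose that the conclusion fails. After rescaling $G$, we may assume that $R_n=o(b_n)$ has positive probability when $g$ is uniform on $[2,3]$. We show that $\{\rho_k\}$ is admissible.

If $E_n=O(b_n)$, then $x_k\equiv1$ satisfies (C1)–(C3). We therefore assume that $E_n/b_n$ is unbounded, so that all $n_i$ are finite and $n_i\to\infty$.

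*Step 1: construction of $x_k$.* Let $\omega$ consist of the seed and the sequence of readings. Write $y_k=gY_k$, where $Y_k=\sum_iG_iu_{k-i}$ is a function of the seed and $s_1,\dots,s_{k-1}$. For $g\in[2,3]$,

$$\frac{\rho_k}{1+Y_k^2}\le18+2(gY_k-y_k^*)^2 .$$

Hence there is a constant $K$ such that, with

$$\tau=\inf\Big\{n:\sum_{k\le n}\frac{\rho_k}{1+Y_k^2}>Kb_n\Big\},$$

the event $\mathcal A=\{R_n=o(b_n),\ \tau=\infty\}$ has probability $p>0$.

Whether $\tau\le k$ is decided before $s_k$ is observed, and without knowledge of $g$. Modify the experiment by replacing each $s_k$, $k\ge\tau$, with an independent fair bit. This does not change the law on $\{\tau=\infty\}$. Let $P_g$ be the modified law of $\omega$ under gain $g$.

For $h\in[0,1]$, let $\mathbb P^h$ be the law of $(g,\omega)$ when $g$ is uniform on $[2,3]$ and $\omega$ has law $P_{g+h}$. Write $\mathbb P=\mathbb P^0$, and set

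$$x_k=\mathbb E\,\frac{I(k<\tau)}{1+Y_k^2}.$$

Then $\mathbb P(\mathcal A)=p$, and (C1) follows from the definition of $\tau$.

*Step 2: three inequalities.* Fix $Y$ and a threshold $c\in[-C,C]$, and let $q(g)=1-F_k(c-gY)$. The relative entropy from Bernoulli$(q(g))$ to Bernoulli$(q(g'))$ vanishes at $g'=g$. Its derivative in $g'$ is

$$\frac{(q(g')-q(g))\,q'(g')}{q(g')(1-q(g'))}.$$

Uniformly over gains in $[2,4]$, we have $1+|c-gY|\asymp1+|Y|$. By Assumption 4, the derivative is therefore $O(|g'-g|Y^2(1+|Y|)^{-4})$. Thus the relative entropy is at most $K_1(g'-g)^2/(1+Y^2)$ for a constant $K_1$.

Let $\mathcal S_n$ be generated by $g$, the seed and $s_1,\dots,s_{n-1}$. The chain rule gives

$$D\big(\mathbb P|_{\mathcal S_n}\,\big\|\,\mathbb P^h|_{\mathcal S_n}\big)\le K_1h^2N_n . \tag{6}$$

For an event $\mathcal D$, call $\{(g+h,\omega):(g,\omega)\in\mathcal D\}$ its translate by $h$. If events $\mathcal D_l$ have pairwise disjoint translates by numbers $h_l\in[0,1]$, then

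$$\sum_l\mathbb P^{h_l}(\mathcal D_l)\le2, \tag{7}$$

because the measure $dg\,P_g(d\omega)$ has mass $2$ over $g\in[2,4]$.

Finally, let $\hat g_k$ be the smallest minimizer of $|g'Y_k-y_k^*|$ over $g'\in[2,3]$. It is a function of $\omega$, it is $\mathcal S_k$-measurable, and

$$(y_k^*)^2(\hat g_k-g)^2\le144\,(gY_k-y_k^*)^2 . \tag{8}$$

Indeed, if $|Y_k|\le|y_k^*|/6$, then $|gY_k-y_k^*|\ge|y_k^*|/2$. Otherwise, use $|Y_k||\hat g_k-g|\le2|gY_k-y_k^*|$.

*Step 3: proof of (C2).* Choose an integer $L\ge4(2+\sqrt{K_1})/p$, and put

$$h_k=\frac1{3L^2\sqrt{N_k}},\qquad \mathcal D_k=\{|\hat g_k-g|\le h_k\}.$$

The translates of $\mathcal D_k$ by $3lh_k$, $l=1,\dots,L$, are disjoint. By (6) and Pinsker's inequality,

$$\mathbb P(\mathcal D_k)\le\mathbb P^{3lh_k}(\mathcal D_k)+\sqrt{K_1}/L .$$

Averaging over $l$ and using (7), we get $\mathbb P(\mathcal D_k)\le p/4$.

Let $V_n=\sum_{k\le n}(y_k^*)^2/N_k$. By Markov's inequality, with probability at least $1-p/2$, the indices at which $\mathcal D_k$ occurs contribute at most half of $V_n$. On that event, (8) gives

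$$144R_n\ge V_n/(18L^4).$$

For each $\varepsilon>0$, however, $\mathbb P(R_n\le\varepsilon b_n)>p/2$ for all large $n$. The two events intersect, so $V_n=o(b_n)$.

Since $E_n\le n+N_nV_n$ and $E_n/b_n$ is unbounded, we have $N_n\to\infty$. Hence $\sum_{k\le n}1/N_k=o(n)$, and (C2) follows.

*Step 4: proof of (C3).* For $i\ge1$, let $\bar g_i$ be the average of $\hat g_1,\dots,\hat g_{n_i}$ with weights $(y_k^*)^2$. The total weight is at least $2^{i-1}b_{n_i}$. By (8) and convexity, $2^i(\bar g_i-g)^2\to0$ on $\mathcal A$.

Fix $\varepsilon>0$, and now put $h_i=\varepsilon2^{-i/2}$. Choose $i_0$ so large that $4h_{i_0}\le1$ and all the events

$$\mathcal E_i=\{|\bar g_l-g|\le h_l\ \text{for } i_0\le l\le i\}\in\mathcal S_{n_i},\qquad i\ge i_0,$$

have $\mathbb P$-probability at least $p/2$.

Translate $\mathcal E_i$ by $4h_i$, and let $i_0\le l\le i-4$. A point $(g',\omega)$ in the translate of $\mathcal E_l$ satisfies $g'-\bar g_l\ge3h_l$. A point in the translate of $\mathcal E_i$ satisfies $g'-\bar g_l\le h_l+4h_i\le2h_l$. These translates are therefore disjoint. Applying (7) to each residue class modulo $4$ gives

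$$\sum_{i\ge i_0}\mathbb P^{4h_i}(\mathcal E_i)\le8 .$$

The data-processing inequality $P(\mathcal E)\log(1/Q(\mathcal E))\le D(P\|Q)+\log2$, together with (6), yields

$$\mathbb P^{4h_i}(\mathcal E_i)\ge2^{-2/p}\exp\big(-32K_1\varepsilon^22^{-i}N_{n_i}/p\big).$$

Since $\varepsilon$ is arbitrary, (C3) follows. This contradicts the hypothesis. ∎

### B. Proof of Theorem 2

Clipping changes only finitely many reference values, so we may assume that $(y_k^*)^2\le\rho_k$ for all $k$. Constants may depend on the plant, and in almost sure estimates also on the sample path. We consider stages late enough that $G\in\mathcal G_{m_j}$.

Define $a_t^G$ and $e_t=e_t^G$ by the formulas of Algorithm 1, and put $G_0=0$. At a probe time,

$$y_t=e_t+G_{i_t}.$$

Let $\mathcal H_t$ be generated by $\mathcal F_{t-1}$ and the marks of earlier probes. The algorithm uses readings only at probes. Hence $e_t$, all $e_t^H$, the current weights and $\Phi_t$ are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the mark $i_t$ is uniform. Given $\mathcal H_t$ and $i_t$, the reading $s_t$ is Bernoulli with mean $\Phi_t(e_t+G_{i_t})$.

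Put $\Delta_t=\max_{t'<t}|a_{t'}|/(t-t')$. By (1),

$$|a_t^H|\le|H_1|^{-1}\big(|(H\bar u)_t|+\|H\|(1+\Delta_t)\big). \tag{9}$$

Moreover, $\tilde\rho_l/(t-l+1)^2\le\tilde\rho_t$ for $l\le t$. Applying (1) twice, we obtain, for any series $H$,

$$|(H\bar u)_t|\le m_j\|H\|\tilde\rho_t^{1/2},\qquad t\le T_j. \tag{10}$$

The median is one of the proposals. For $t\in\mathcal P_j$, the spacing of the probes and (9)–(10) therefore give

$$|a_t|\le m_j^3\tilde\rho_t^{1/2}+m_j^2+\tfrac12\max_{t'<t}|a_{t'}| .$$

Now $E_n=O(nb_n)$ by (C2), and $T_j=O(4^j)$. Hence, deterministically,

$$\max_{k\le T_j}\big(|\bar u_k|+|a_k|+|v_k|\big)\le2^{O(j)}. \tag{11}$$

We first show that the pulses rarely miss, and that they are bounded by the proposals of accurate models.

**Lemma 4.** *Almost surely, for all large $j$:*

- *(i) $\sum_{t\in\mathcal P_j}\min(e_t^2,1)\le j^5$;*
- *(ii) if $\|\Gamma_{j-1}-G\|\le2^{-j/3-1}$, then $|a_t|\le\max_{H\in\mathcal B_j}|a_t^H|$ for every $t\in\mathcal P_j$.*

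*Proof.* Write $p=\Phi_t(e_t)$ and $q=\Phi_t(e_t^H)$. For the analysis, multiply all weights by the common factor $\exp\{(s_t-p)^2\}$ at every update. This does not affect the medians. When $i_t=0$, the weight of $H$ is then multiplied by

$$\exp\{-(p-q)^2-2(s_t-p)(p-q)\}.$$

By Hoeffding's lemma [17], the conditional mean of this factor is at most $\exp\{-(p-q)^2/2\}\le1-(p-q)^2/3$. In particular, each weight is a nonnegative supermartingale.

Let $H^*\in\mathcal N_j$ be within $2^{-j^2}$ of $G$. Each update changes its log-weight by at most $2|p-q|$. By (11), the total change during the stage is at most $2^{-j^2+O(j)}$. So for large $j$, the weight of $H^*$ never falls below half of its initial value.

By the choice of $a_t$, at least a quarter of the total weight has $e_t^H\ge0$, and at least a quarter has $e_t^H\le0$. Thus at least a quarter satisfies

$$|p-q|\ge|\Phi_t(e_t)-\Phi_t(0)|\ge\varphi_1\min(|e_t|,1).$$

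Let $\Pi_t$ be the total weight after probe $t$, and let $\eta_j=\varphi_1^2/(12(2m_j+1))$. It follows that

$$\Pi_t\exp\Big(\eta_j\sum_{t'\in\mathcal P_j,\ t'\le t}\min(e_{t'}^2,1)\Big)$$

is a supermartingale with initial value at most $|\mathcal N_j|$. Except with probability $2^{-j}$, its final value is at most $2^j|\mathcal N_j|$. The candidate $H^*$ ensures $\Pi_t\ge2^{-j-1}/|\mathcal N_j|$. Therefore the sum in (i) is at most

$$\eta_j^{-1}\log\big(2^{2j+1}|\mathcal N_j|^2\big)=O(j^4).$$

The Borel–Cantelli lemma proves (i).

The hypothesis of (ii) is decided before the stage begins. For large $j$ it implies $H^*\in\mathcal B_j$, so the total weight stays at least $1/2$. The weight outside $\mathcal B_j$ starts at no more than $2^{-j}$. By the maximal inequality for supermartingales, it stays below $1/8$ except with probability $8\cdot2^{-j}$. It is then less than a quarter of the total. Each of the sets $\{H:a_t^H\le a_t\}$ and $\{H:a_t^H\ge a_t\}$ must therefore meet $\mathcal B_j$. Borel–Cantelli proves (ii). ∎

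The next lemma shows that the factor $j^5$ does not enter the leading term of the estimation error.

**Lemma 5.** *There are variables $\zeta_j$ as in Lemma 2 such that, almost surely,*

$$\|\Gamma_j-G\|^2+\|\Gamma_j^{-1}-G^{-1}\|^2=O\big(\Lambda_j(1+\zeta_j)2^{-j}\big).$$

*Proof.* Write $m=m_j$ and $M=M_j$. By (5), $m\le j$, $\varphi_m^{-1}\le j$ and $M\ge2^{j-5}/m^2$.

At $g=G_i$, the sum in step 6 of the algorithm is a martingale with increments bounded by $2m+1$, plus

$$\sum_t\big(\Phi_t(G_i+e_t)-\Phi_t(G_i)\big).$$

By the Azuma–Hoeffding inequality and Borel–Cantelli, the martingales are eventually at most $(2m+1)j\sqrt M$ in absolute value, simultaneously for all $i\le2m$. The second term is $O(\sqrt{Mj^5})$ by Lemma 4(i) and Cauchy–Schwarz. Since $\sum_t\Phi_t$ has slope at least $M\varphi_m$ on $[-m,m]$,

$$\max_{i\le2m}|\tilde g_i-G_i|\le j^{O(1)}2^{-j/2}. \tag{12}$$

At each of the last $M$ probes,

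$$\mathbb E[\psi_{t,i}\mid\mathcal H_t]=\frac{\Phi_t(G_i+e_t)-\Phi_t(\tilde g_i)}{\Phi_t'(\tilde g_i)},\qquad0\le i\le2m .$$

This is at most $\varphi_m^{-1}$ in absolute value. Since $\Phi_t'$ is Lipschitz, it also equals

$$G_i-\tilde g_i+e_t+O\big(\varphi_m^{-1}[(G_i-\tilde g_i)^2+e_t^2]\big).$$

The term $e_t$ cancels when the expression for $i=0$ is subtracted. Use the expansion when $|e_t|\le1$, and the absolute bound at the at most $j^5$ other probes. By (12) and Lemma 4(i),

$$\max_{i\le2m}|\hat g_i-G_i-Z_i/M|\le j^{O(1)}2^{-j}, \tag{13}$$

where $Z_i$ is the sum, over the last $M$ probes, of the variables $\psi_{t,i}-\psi_{t,0}$ centered given $\mathcal H_t$.

We have $|\psi_{t,i}-\psi_{t,0}|\le\Theta:=(2m+1)/\varphi_m$. Conditionally on the earlier stages, Azuma–Hoeffding gives

$$\mathbb P(|Z_i|>r)\le2\exp\big(-r^2/(2M\Theta^2)\big).$$

Integrating, $\mathbb E\exp(Z_i^2/(6M\Theta^2))\le2$ under the same conditioning. By convexity, the variables

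$$\zeta_j=\frac1{2m}\sum_{i=1}^{2m}\frac{Z_i^2}{6M\Theta^2},$$

with $\zeta_j=0$ for $j<j_0$, satisfy the hypothesis of Lemma 2. Furthermore,

$$\max_i(Z_i/M)^2\le12m\Theta^2\zeta_j/M=O(m^5\varphi_m^{-2}\zeta_j2^{-j}).$$

The first $2m$ coefficients of $\Gamma_j-G$ are bounded by $2\max_i|\hat g_i-G_i|+2^{-j^2}$. Hence (13) and Lemma 3 give

$$\|\Gamma_j-G\|^2=O\big(m^{17}\varphi_m^{-2}(1+\zeta_j)2^{-j}\big).$$

Finally, $\|\Gamma_j^{-1}-G^{-1}\|\le m\|G^{-1}\|\,\|\Gamma_j-G\|$. The lemma follows from (5). ∎

*Proof of Theorem 2.* Write $y-y^*=d+G(a+v)$, where $d=G\bar u-y^*$. We bound the energies of $d$, $v$ and $a$ in turn.

For $k\in\mathcal I_j$, (1) gives

$$\big(\bar u_k-(G^{-1}y^*)_k\big)^2\le\|\Gamma_{j-1}^{-1}-G^{-1}\|^2\tilde\rho_k .$$

By (1), Lemma 5, and Lemma 2 applied to $\{\zeta_{j-1}\}$,

$$\sum_{k\le n}d_k^2=O\Big(1+\sum_j\Lambda_j(1+\zeta_{j-1})W_j(n)\Big)=o(b_n)\quad a.s. \tag{14}$$

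For a probe in stage $j$, the value $\rho_t$ is at most $1/(2m_j^2)$ times the sum of $\rho$ over its group. All probes up to time $n$, except possibly the last, have their entire group in $[1,n]$. The last has $\rho_t\le n^{-1/4}b_n$, by (3) and (4). Since $m_j\to\infty$, (C1) implies

$$\sum_{\text{probes }t\le n}\rho_t=o(b_n). \tag{15}$$

Each probe has at most one unit dither and $\rho_t\ge1$. Hence $\sum_{k\le n}v_k^2=o(b_n)$.

It remains to bound the pulses. If $|e_t|\le1$, then $a_t=a_t^G+e_t/G_1$, and (9) gives

$$a_t^2=O(\rho_t+d_t^2+\Delta_t^2). \tag{16}$$

There are at most $j^5$ other probes in a late stage $j$. Borel–Cantelli gives $\zeta_j\le j$ eventually, so Lemma 5 verifies the hypothesis of Lemma 4(ii). Every $H\in\mathcal B_j$ then satisfies $\|H-G\|\le2^{1-j/3}$. For large $j$, this implies $|H_1|\ge|G_1|/2$ and $\|H\|\le2\|G\|$. By (4), (10) and $t=O(4^j)$,

$$|((H-G)\bar u)_t|^2=O\big(m_j^22^{-2j/3}t^{1/4}b_t\big)=O(j2^{-j/6}b_t).$$

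Thus (9) and Lemma 4(ii) show that (16) holds at these probes with an additional term $O(j2^{-j/6}b_t)$. Up to time $n$, the additional terms total

$$O\Big(\sum_jj^62^{-j/6}b_{\min(n,T_j)}\Big)=o(b_n),$$

by dominated convergence. Finally,

$$\sum_{\text{probes }t\le n}\Delta_t^2\le\sum_{t'\le n}a_{t'}^2\sum_{\text{probes }t>t'}(t-t')^{-2}.$$

The inner sum tends to zero as $t'\to\infty$ through the probes, because their gaps tend to infinity. Combining these bounds with (14) and (15), we get

$$\sum_{t\le n}a_t^2\le o(b_n)+\tfrac12\sum_{t\le n}a_t^2 .$$

Hence the pulse energy is $o(b_n)$, and (1) gives $R_n=o(b_n)$ a.s. ∎

### C. Proof of Theorem 3

Let $\rho_k=1+(y_k^*)^2$. For (a), sufficiency follows by taking $x_k\equiv1$. Necessity follows from (C2) and $N_k\le k$.

If $\rho$ is admissible and $1\le\rho_k'\le2^r\rho_k$ for an integer $r\ge0$, then $\rho'$ is admissible with the same $x_k$, since $n'_{i+r}\ge n_i$. In (b), it therefore suffices to treat $\gamma=\gamma^*$ and all $\kappa$. Put $\alpha_n=n^{\gamma^*}\ell_n^{-\kappa}$.

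In each case we find a sequence $\bar N_n$ such that (C1) forces $N_n=O(\bar N_n)$, while some choice satisfying (C1) has $N_n\asymp\bar N_n$. All bounds are obtained on dyadic blocks $(n,2n]$ and then summed.

In (b)(i), $\rho_k\asymp\alpha_k^2$. Thus $\bar N_n=n/\alpha_n^2$, attained by $x_k=1/\rho_k$. In (b)(iii), $\bar N_n=n$, attained by $x_k=I(\xi_k=0)$.

For (b)(ii), we use the Erdős–Koksma theorem [18]: for almost every $\theta$, the discrepancy of $q_1\theta,\dots,q_n\theta$ modulo one is $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Let $\sigma_k$ be the distance from $q_k\theta$ to the integers. Then $|\xi_k|\asymp\sigma_k^\nu$, and uniformly for $0\le h\le1/2$,

$$\#\{k\in(n,2n]:\sigma_k\le h\}=2hn+O(n^{1/2+\varepsilon}).$$

Take $h_n=\alpha_n^{-2/(2\nu+1)}=n^{-1/(2\nu+2)+o(1)}$. Since $\nu>0$, the error term is $o(nh_n)$ for small $\varepsilon$. Condition (C1) forces

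$$\sum_{n<k\le2n}x_k=O\big(nh_n+n\alpha_n^{-2}h_n^{-2\nu}\big)=O(nh_n).$$

Conversely, $x_k=I(\sigma_k\le h_n)$ on this block has total weight of order $nh_n$ and costs $O(n)$ in (C1). Hence $\bar N_n=nh_n$.

In all three cases $E_n\asymp n\alpha_n^2$, and

$$b_n\bar N_n/E_n\asymp n\alpha_n^{-1/\gamma^*}=\ell_n^{\lambda},\qquad\lambda=\kappa/\gamma^* .$$

In (c), take $b_n=n^{2\gamma+1/2}(\ell_n/\ell_1)^\kappa$. Then $\bar N_n=\sqrt n\,\ell_n^\kappa$, attained by $x_k=\min(1,k^{-1/2}\ell_k^\kappa)$. Again $b_n\bar N_n/E_n\asymp\ell_n^\lambda$, now with $\lambda=2\kappa$.

In every case, $E_n\asymp E_{n-1}$ and $E_n/b_n=n^{\mu+o(1)}$ for some $\mu>0$. Consequently $E_{n_i}/b_{n_i}\asymp2^i$ and $\log n_i\asymp i$ for large $i$, so

$$2^{-i}\bar N_{n_i}\asymp(\log i)^\lambda .$$

If $\lambda\le1$, every choice satisfying (C1) violates (C3) for small $\delta$. If $\lambda>1$, the choices above satisfy (C3). They also satisfy (C2), since the block $(n,2n]$ contributes $O(b_n\ell_n^{-\lambda})$. Corollary 1 completes the proof. ∎

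## V. Examples

The first two cases use i.i.d. Gaussian noise and a fixed threshold.

**Case 1: a rising set point.** The reference $k^\gamma$ is trackable exactly when $\gamma<1/4$. For the ramp $y_k^*=k$, every controller has

$$\limsup_{n\to\infty}\frac{J_n}{n^{3/2}\sqrt{\log\log n}}>0\quad a.s.$$

for almost every gain. The obstruction comes from the sensor. If $y_k+w_k$ were observed for a static plant with $g\in[2,3]$, projected least squares would estimate $g$ with error $O(k^{-3/2}\log k)$, and the ramp would be tracked.

**Case 2: growing oscillations.** For almost every frequency, $k^\gamma\sin(\pi k\theta)$ is trackable exactly when $\gamma<3/8$. Its passages near zero are cheap opportunities to learn.

The three logistic-map references simulated in [9] stay away from zero, so their critical amplitude exponent is $1/4$. At logistic parameter $4$, the orbit is $\sin^2(\pi2^k\theta)$, and the exponent becomes $5/12$ for almost every initial value.

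Trackable references do not form a linear space. The restrictions of $k^{1/3}$ to even times and to odd times, extended by zero, are both trackable. Their sum is not.

**Case 3: heavy-tailed noise.** Let $y_k=gu_{k-1}$ with $g\in[2,3]$, let $c_k=0$, and let the noise be standard Cauchy. For $y_k^*=k^\gamma$ with $1/4\le\gamma<1/3$, apply $u_{k-1}=\vartheta_kk^\gamma$. Here $\vartheta_1=1/2$, and for $k>1$, $\vartheta_k$ is the projection onto $[1/3,1/2]$ of

$$\pi\sum_{l<k}(1-s_l)\Big/\sum_{l<k}u_{l-1}^{-1}.$$

The conditional mean of $1-s_l$ is $(\pi gu_{l-1})^{-1}+O(l^{-3\gamma})$, and its conditional variance is $O(l^{-\gamma})$. The martingale strong law gives

$$\vartheta_k-1/g=O\big(k^{-(1-\gamma)/2}\log k+k^{-2\gamma}\big)=o(k^{-\gamma})\quad a.s.$$

Hence $y_k-y_k^*\to0$, although the reference fails our criterion. Theorem 1 is therefore false without a tail condition.

## VI. Concluding remarks

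For stable, minimum-phase plants, bounded thresholds, and known noise satisfying Assumptions 3 and 4, we have characterized the deterministic references that admit almost surely optimal adaptive tracking. The unknown gain alone determines this class. Unknown poles, zeros and orders do not make it smaller.

Algorithm 1 searches large finite sets of models and is not computationally efficient. It would be useful to reach the same boundary with a simple recursion. Our regret statements concern rates $b_n\ge n$, and do not refine the sublinear bounds for bounded references. The corresponding characterizations for heavy-tailed noise and for unbounded thresholds remain open.

## Appendix

Since $\sum_{i\ge1}i^{-2}<2$, every positive nondecreasing sequence $\{N_k\}$, including a constant one, satisfies

$$\sum_{k\le n}\tilde\rho_k/N_k\le2\sum_{k\le n}\rho_k/N_k . \tag{17}$$

*Proof of Lemma 1.* Start with any $\{x_k\}$ from Definition 1. Conditions (C2) and (C3) survive any modification that keeps $N_n$ above a fixed positive multiple of its former value. We make three modifications.

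First, replace $x_k$ by

$$\max\big\{x_k,\ k^{-1/2}I(\rho_k\le b_k/\sqrt k)\big\}.$$

This adds at most $\sum_{k\le n}b_k/k\le b_n$ to (C1). If at least half of the indices in $[n/2,n)$ have $\rho_k\le b_k/\sqrt k$, then $N_n$ is at least a constant multiple of $\sqrt n$. Otherwise, $E_n$ is at least a constant multiple of $\sqrt n\,b_n$. The same conclusion then follows from $E_n/N_n=o(b_n)$. Thus $\inf_nN_n/\sqrt n>0$.

Second, divide the indices into the classes $\{k:2^l\le\rho_k<2^{l+1}\}$. Within each class, select $k$ whenever the integer part of the running sum of $x_k$ increases. Replace $x$ by the indicator of the selected set. This at most doubles the sums in (C1). Since $E_n=O(nb_n)$, only $O(\log n)$ classes meet $[1,n]$. Hence $N_n$ decreases by $O(\log n)=o(N_n)$.

Third, delete the selected indices that violate (4). The number below $n$ that violate its first inequality is at most

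$$\sum_{t<n}x_tt^{1/4}\rho_t/b_t=O(n^{1/4})=o(N_n),$$

by (C1) and dyadic summation. By (C2), (17) and dyadic summation, the series $\sum_t\tilde\rho_t/(N_tt^{1/4}b_t)$ converges. Kronecker's lemma then gives

$$\sum_{t<n}\tilde\rho_t/(t^{1/4}b_t)=o(N_n),$$

which bounds the number violating the second inequality. The remaining indices form $S$. ∎

*Proof of Lemma 2.* Put $\epsilon_j=2^{1-j}\max_{n\le T_j}E_n/b_n$. We claim that

$$W_j(n)\le\epsilon_jb_n,\qquad\sum_jW_j(n)=o(b_n),\qquad\sum_j\exp(-\delta/\epsilon_j)<\infty\quad(\delta>0). \tag{18}$$

The first two statements follow from (17), (C2), and $N_k\le2^j$ on $\mathcal I_j$. For the third, associate with $j$ the largest $i$ such that $n_i\le T_j$. Then $1/\epsilon_j\ge2^{j-i-2}$ and $2^j\ge N_{n_i}$. With $r_i=\exp(-\delta2^{-i-2}N_{n_i})$, the indices $j$ associated with $i$ contribute at most

$$\sum_{h\ge0}r_i^{2^h}\le r_i/(1-r_i).$$

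These bounds are summable by (C3).

Choose $1=j_1<j_2<\cdots$ such that, for $h\ge2$,

$$\sum_{j\ge j_h}\exp\big(-1/(h^2\epsilon_j)\big)\le2^{-h},\qquad\sum_jW_j(n)\le b_n/h^2\quad\text{for }n>T_{j_h-1}.$$

Set $\Lambda_j=h$ for $j_h\le j<j_{h+1}$. Then (18) remains true when $W_j$ and $\epsilon_j$ are both multiplied by $\Lambda_j$. Absorb this factor into the notation. It remains to prove $\sum_j\zeta_jW_j(n)=o(b_n)$.

Since $\mathbb P(\epsilon_j\zeta_j>\delta)\le2\exp(-\delta/\epsilon_j)$, we have $\epsilon_j\zeta_j\to0$ a.s. This handles the stage containing $n$.

For the completed stages, we use the classical dyadic blocking argument for strong laws. For each nonempty set $\mathcal J_l=\{j:2^{l-1}<T_j\le2^l\}$, put

$$\lambda_j=W_j(T_j)/b_{2^l}\quad(j\in\mathcal J_l),\qquad\sigma_l=\sum_{j\in\mathcal J_l}\lambda_j,\qquad\mu_l=\max_{j\in\mathcal J_l}\epsilon_j .$$

By (18), $\sigma_l\to0$ and $\lambda_j\le\mu_l$. Successive applications of the conditional Jensen inequality give

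$$\mathbb E\exp\Big(\mu_l^{-1}\sum_{j\in\mathcal J_l}\lambda_j\zeta_j\Big)\le2^{\sigma_l/\mu_l}.$$

Hence

$$\mathbb P\Big(\sum_{j\in\mathcal J_l}\lambda_j\zeta_j>\sigma_l+\delta\Big)\le\exp(-\delta/\mu_l).$$

The sets $\mathcal J_l$ are disjoint, so these probabilities are summable by (18). Thus the stages in $\mathcal J_l$ contribute $o(b_{2^l})$ a.s. Summing over $l\le\lceil\log_2n\rceil$ and using (3) proves the lemma. ∎

*Proof of Lemma 3.* Write $H=B/A$ and $H'=B'/A'$, and let $\varepsilon=\max_{i\le2m}|H_i-H_i'|$. The polynomial $P=AA'(H-H')$ has degree less than $2m$. It is therefore a truncation of the product of $AA'$ with the first $2m$ terms of $H-H'$. Consequently,

$$\|P\|\le m^2\cdot m(2m+1)\varepsilon\le3m^4\varepsilon,\qquad\|H-H'\|\le m^2\|P\|\le3m^6\varepsilon .$$

To obtain an $\varepsilon$-net, partition $[-m,m]^{2m}$ into cubes of side at most $\varepsilon/(3m^6)$. Keep one model for each cube that contains the first $2m$ coefficients of a member of $\mathcal G_m$. ∎
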